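# How Large Must a Variational Family Be to Improve Dimensionality Recovery by Bayesian PCA?

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) PCA recovers the true dimensionality only when the signal exceeds a threshold strictly above the spectral detection limit. Since VB forces the two matrix factors to be independent, one may hope to close this gap with richer trial distributions. We determine what this costs. We consider an $L\times M$ matrix with Gaussian noise, a fixed true rank, and $L/M$ tending to a positive limit. The prior and noise variances are estimated by minimizing the free energy, and the trial family is chosen before the data are seen.

We prove that no family whose posterior means can be described with $o(LM)$ nats improves the VB threshold, whatever dependence it allows. With $R$ nats per matrix entry, the best threshold exceeds the spectral limit by an amount of order $e^{-2R/3}$ as $R\to\infty$. For families whose posterior means have rank at most $\rho L$, we find the best threshold exactly. The matching upper bounds are attained by Gaussian families when the number of model components is fixed.

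## 1 Introduction

Nakajima, Tomioka, Sugiyama and Babacan [1] proved that empirical VB-PCA can select the true dimensionality when the noise variance is unknown. Let $\alpha=\lim L/M$, and measure the strength of a signal by $\nu=\gamma^{*2}/(M\sigma^{*2})$, where $\gamma^*$ is its singular value and $\sigma^{*2}$ is the noise variance. For a fixed true rank, their condition is $\nu>\sqrt\alpha(\kappa+1/\kappa)$, with an explicit constant $\kappa=\kappa(\alpha)>1$. The journal version [2] obtained the sharp threshold for this method, $\nu_{\rm VB}=\sqrt\alpha\,\kappa$.

A signal separates from the noise spectrum as soon as $\nu>\sqrt\alpha$ [3]. Below this value, consistent detection is impossible in closely related Gaussian models [4, 5]. The gap is substantial: for square matrices, $\nu_{\rm VB}\approx2.51$ and $\sqrt\alpha=1$. The authors of [1] noted this loss. They also traced the pruning behavior of VB to its independence constraint, and left the relation between the two for further study.

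The usual remedy is to enlarge the trial family, for example with factor covariances [6] or normalizing flows [7]. Trade-offs for low-rank Gaussian families were studied in [8]. Naive mean field inference is known to misbehave in low-rank models [9], and it can be repaired in some models by changing the objective to the TAP free energy [10]. These works concern particular approximations. We are not aware of an earlier lower bound on the recovery threshold that covers all trial families of a given size.

In this paper, we prove such a bound for Gaussian noise and a fixed true rank. The relevant resource is the number of nats needed to specify the posterior mean. To improve on $\nu_{\rm VB}$ at all, this number must be comparable to the number $LM$ of observations, whereas the usual VB solution has only $O(L+M)$ parameters per component. To reach $\sqrt\alpha$, no bounded number of nats per observation suffices. We also construct families showing that the bound has the right order in both regimes.

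Our proofs combine Shannon's rate-distortion arguments [11] with estimates for spherical integrals, whose asymptotics go back to [12, 13]. The theme that low complexity forces mean field behavior also appears in [14]. There the complexity is that of the target distribution, while here it is that of the approximating family.

## 2 Formulation

In this section, we define VB-PCA for an arbitrary trial family and introduce two measures of its size.

### 2.1 Bayesian Matrix Factorization

We observe
$$V=U^*+\sigma^*Z\in\mathbb R^{L\times M},$$
where $Z$ has independent standard Gaussian entries. The deterministic matrix $U^*$ has fixed rank $H^*$ and singular values $\sigma^*\sqrt{M\nu_h^*}$, with fixed $\nu_1^*\ge\dots\ge\nu^*_{H^*}>0$. We put $\nu_h^*=0$ for $h>H^*$. We assume $L\le M$, and all limits are taken as $M\to\infty$ with $L/M\to\alpha\in(0,1]$. "With high probability" (w.h.p.) means with probability tending to one.

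The fitted model is that of [1]. It writes $U=BA^\top$ with $A\in\mathbb R^{M\times H}$ and $B\in\mathbb R^{L\times H}$, and has Gaussian noise of variance $\sigma^2$. Its prior $p_c$ has independent columns
$$a_h\sim N(0,c_{a_h}^2I_M),\qquad b_h\sim N(0,c_{b_h}^2I_L).$$
We allow zero prior variances, which represent pruned components.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product.

### 2.2 Variational Approximation with a General Family

For a distribution $r$ of $(A,B)$, put
$$\hat U_r=\mathbb E_rU,\qquad t(r)=\mathbb E_r\|U\|_F^2,\qquad {\rm KL}(r)=\inf_c{\rm KL}(r\|p_c).$$
We consider only $r$ for which $t(r)$ and ${\rm KL}(r)$ are finite. Column $h$ is *active* if $b_ha_h^\top$ is not almost surely zero, and $n(r)$ is the number of active columns. If $n(r)\ge1$, then $t(r)>0$, because $r$ is absolutely continuous with respect to a prior. The *null solution* $r_0$ has $A=B=0$.

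Let $F(r)$ be the free energy, minimized over the prior variances and over $\sigma^2$. The optimal $\sigma^2$ is $\mathbb E_r\|V-U\|_F^2/(LM)$, so
$$F(r)-F(r_0)=\frac{LM}2\log\Big(1-\frac{\Delta(r)}{\|V\|_F^2}\Big)+{\rm KL}(r),\qquad \Delta(r)=2\langle V,\hat U_r\rangle-t(r).\tag{1}$$

A *trial family* $\mathcal R$ is a set of such distributions that contains $r_0$. It may depend on $L$ and $M$, but not on $Z$. The estimated dimensionality is $n(r)$ at the minimizer of $F$. To avoid assuming that a minimizer exists, we say that $\mathcal R$ *recovers* $H^*$ if
$$\inf_{r\in\mathcal R:\ n(r)=H^*}F(r)<\inf_{r\in\mathcal R:\ n(r)\ne H^*}F(r).$$
The method of [1] corresponds to the family $r=r(A)r(B)$.

### 2.3 Size of a Trial Family

Let $N(\varepsilon)$ be the $\varepsilon$-covering number, in nuclear norm, of
$$\{\hat U_r/\|\hat U_r\|_*:\ r\in\mathcal R,\ \hat U_r\neq0\}.$$

- The family has *rate at most $R$* if $\limsup\,(LM)^{-1}\log N(\varepsilon)\le R$ for every $\varepsilon>0$.
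- The family has *relative rank at most $\rho$* if ${\rm rank}\,\hat U_r\le(\rho+o(1))L$, uniformly over $r\in\mathcal R$.

Both conditions concern only the posterior mean of $U$. For example, any family whose members are specified by $o(LM)$ bits has rate zero.

## 3 Closed-Form Thresholds

In this section, we recall the limiting spectrum and define the thresholds that appear in our theorems.

### 3.1 Large-Scale Limit of the Spectrum

Let $\mu$ be the Marčenko–Pastur law with ratio $\alpha$. Its mean is $1$ and its upper limit is $\bar u=(1+\sqrt\alpha)^2$. Put
$$x(\nu)=(1+\nu)(1+\alpha/\nu),\qquad \Gamma(\nu)=\nu-\log(1+\nu)-\alpha\log(1+\nu/\alpha).$$
The function $x$ satisfies $x(\nu)=x(\alpha/\nu)$ and increases on $[\sqrt\alpha,\infty)$, starting from $\bar u$. The unique positive zero of $\Gamma$ is $\nu_{\rm VB}=\sqrt\alpha\kappa$; this is Eq. (12) of [1] in our notation.

**Proposition 1** [15, 3]. *Let $\gamma_1\ge\dots\ge\gamma_L$ be the singular values of $V$. In probability, the empirical distribution of the values $\gamma_l^2/(M\sigma^{*2})$ converges to $\mu$, and for each fixed $h$,*
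$$\gamma_h^2/(M\sigma^{*2})\to x(\max(\nu_h^*,\sqrt\alpha)).$$
*Moreover, $\int u\,(x(\nu)-u)^{-1}d\mu(u)=1/\nu$ for $\nu>\sqrt\alpha$.*

### 3.2 Thresholds

A *profile* is one of the following functions, where $0\le\rho<1$ and $0\le R<\infty$:
$$T_\rho(u)=u\,\mathbf 1\{u>u_\rho\},\qquad S_R(u)=(1-e^{-2R})\,u.$$
Here $u_\rho\in\operatorname{supp}\mu$ is defined by $\mu((u_\rho,\infty))=\rho$. A profile describes the part of the noise spectrum that a family can represent. Its *lost energy* is $D_T=1-\int T\,d\mu>0$.

Write $\lambda_z(u)=-\log(1-u/z)$, and define
$$f_T(z)=\alpha\!\int\!\lambda_z(T(u))\,d\mu,\qquad g_T(z)=\alpha\!\int\!\frac{T(u)}{z-T(u)}\,d\mu,\qquad \Lambda_T(\nu)=\Gamma(\nu)+f_T(x(\nu)).$$
We use the same notation for the identity function, denoted ${\rm id}$.

**Lemma 1.** *For every profile $T$, the function $\Lambda_T$ is strictly increasing on $[\sqrt\alpha,\infty)$ and has a unique zero $\nu_T\in(\sqrt\alpha,\nu_{\rm VB}]$. Also,*
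$$f_{\rm id}(x(\nu))=-\Gamma(\alpha/\nu)\quad(\nu\ge\sqrt\alpha),\qquad f_{\rm id}(z)-f_T(z)\ge\alpha D_T/z\quad(z\ge\bar u).\tag{2}$$

**(Proof)** Direct differentiation gives
$$\Gamma'(\nu)=\frac{\nu^2-\alpha}{(1+\nu)(\alpha+\nu)}=-\Gamma'(\alpha/\nu),\qquad \frac{x'(\nu)}{x(\nu)}=\frac{\Gamma'(\nu)}{\nu},\qquad f_T'(z)=-\frac{g_T(z)}z.$$
By Proposition 1, $g_{\rm id}(x(\nu))=\alpha/\nu$. Hence the two sides of the identity in (2) have the same derivative, and both vanish at infinity. The inequality in (2) follows from $T(u)\le u$ and $\lambda_z'\ge1/z$.

For $\nu>\sqrt\alpha$, we have $g_T(x(\nu))\le\alpha/\nu<\nu$, so
$$\Lambda_T'(\nu)=\Gamma'(\nu)\big(1-g_T(x(\nu))/\nu\big)>0.\tag{3}$$
Finally, $\Lambda_T(\sqrt\alpha)<0$ by (2), and $\Lambda_T(\nu_{\rm VB})\ge0$. ∎

Define $\rho(R)$ by $D_{T_{\rho(R)}}=e^{-2R}$, and put
$$\nu_{\rm rank}(\rho)=\nu_{T_\rho},\qquad \nu_-(R)=\nu_{\rm rank}(\rho(R)),\qquad \nu_+(R)=\nu_{S_R}.$$
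All three equal $\nu_{\rm VB}$ when their argument is zero.

## 4 Analysis of General Families When Noise Variance Is Unknown

In this section, we prove the lower bound and then construct families that complement it. The size conditions are invariant under scaling, and so are the families we construct. We therefore set $\sigma^*=1$ in the proofs.

### 4.1 Lower Bound for Every Family

**Theorem 1.** *Let $H$ be arbitrary and let $n_M=o(L)$. Assume one of the following:*

*(a) $\mathcal R$ has rate at most $R<\infty$, and $\nu_1^*<\nu_-(R)$;*

*(b) $\mathcal R$ has relative rank at most $\rho<1$, and $\nu_1^*<\nu_{\rm rank}(\rho)$.*

*Then, w.h.p., $F(r)>F(r_0)$ for every $r\in\mathcal R$ with $1\le n(r)\le n_M$. In particular, if $H^*\ge1$, then w.h.p. $\mathcal R$ does not recover $H^*$. If $H=o(L)$, then w.h.p. the null solution is the unique minimizer.*

The proof has two parts. Lemma 2 shows that no distribution can profit from a matrix whose spectrum is dominated by a profile. Lemma 3 shows that a small family can profit from $V$ no more than from such a matrix.

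Let $s_l(W)$ be the singular values of $W\in\mathbb R^{L\times M}$, and put
$$f_W(z)=\frac1M\sum_l\lambda_z\big(s_l(W)^2/M\big).$$
For $z_1\ge\bar u$, we call a sequence of sets $\mathcal W_M$ *$(T,z_1)$-dominated* if, uniformly over $W\in\mathcal W_M$,
$$\|W\|^2/M\le z_1+o(1),\qquad f_W(z)\le f_T(z)+o(1)\ \text{ for each fixed }z>z_1.\tag{4}$$
This property is preserved by perturbations of operator norm $o(\sqrt M)$. It is also preserved by compression to subspaces of codimension $o(L)$, since compression does not increase singular values.

**Lemma 2.** *Let $\mathcal W_M$ be $(T,z_1)$-dominated, with $z_1<x(\nu_T)$. There is $\delta>0$ such that, for all large $M$, all $W\in\mathcal W_M$ and all $r$ with $n(r)\le n_M$,*
$$(1+\delta)\langle W,\hat U_r\rangle\le\tfrac12t(r)+{\rm KL}(r).\tag{5}$$

**(Proof)** Choose $\bar\nu\in(\sqrt\alpha,\nu_T)$ with $\bar z=x(\bar\nu)>z_1$, and put $W'=(1+\delta)W$. For independent uniform unit vectors $p\in\mathbb R^M$ and $q\in\mathbb R^L$, let
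$$J(s)=\log\mathbb E\,e^{s\,q^\top W'p}.$$
We first prove that
$$J(s)\le s^2/2\qquad\text{for all }s\ge0.\tag{6}$$

Letting $z\to\infty$ in (4) gives $\|W\|_F^2\le(1-D_T+o(1))LM$. Thus, for small $\delta$ and large $M$, we have $\|W'\|_F^2\le(1-D_T/2)LM$, and $\|W'\|^2/M$ stays below $\bar z$ by a fixed margin. For independent standard Gaussian vectors $a\in\mathbb R^M$ and $b\in\mathbb R^L$, and for $\beta\|W'\|<1$,
$$\mathbb E\,e^{J(\beta|a||b|)}=\mathbb E\,e^{\beta\,b^\top W'a}=\det(I-\beta^2W'W'^\top)^{-1/2}.\tag{7}$$
The function $e^{J(s)}$ is a power series in $s^2$ with nonnegative coefficients, so it is increasing and convex in $s^2$. Write $s^2=\nu M$.

*Small and large $s$.* Apply Jensen's inequality to (7) with $\beta^2=s^2/(LM)$. Since $-\log(1-y)\le y+y^2$ for $0\le y\le1/2$, we obtain
$$J(s)\le\frac{s^2}2\Big(1-\frac{D_T}2+\frac{s^2\bar z^2}L\Big)\qquad\text{if }s^2\bar z/L\le1/2.$$
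This proves (6) for $\nu\le\nu_{\min}$, where $\nu_{\min}>0$ depends only on $\alpha$, $D_T$ and $\bar z$. For $\nu\ge4\bar z$, (6) follows from $J(s)\le s\|W'\|$.

*Intermediate $s$.* Let $\nu\in[\nu_{\min},4\bar z]$. Suppose that $z\ge\bar z$ and $\tau>0$ satisfy
$$(1+\tau)(\alpha+\tau)=\tau x(\tau)=\nu z.$$
Use (7) with $\beta^2=1/(Mz)$, and restrict the expectation on the left to the event
$$|a|^2\ge M(1+\tau),\qquad |b|^2\ge M(\alpha+\tau).$$
On this event, $\beta|a||b|\ge s$. By Cramér's theorem for chi-square variables, the event has probability $\exp\{-\frac M2(\tau+\Gamma(\tau))+o(M)\}$. Therefore
$$\frac{2J(s)-s^2}M\le f_{W'}(z)+k_z(\tau)+o(1),\qquad k_z(\tau)=\tau+\Gamma(\tau)-\frac{\tau x(\tau)}z.\tag{8}$$
The values of $z$ and $\tau$ chosen below lie in fixed compact sets. On these sets, the error in (8) is uniform. The functions $f_{W'}$ are uniformly Lipschitz there, so (4) gives $f_{W'}(z)\le f_T(z)+C\delta+o(1)$ uniformly.

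If $\nu\le\alpha/\bar\nu$, take $z=x(\nu)$ and $\tau=\nu$. Then $k_z(\tau)=\Gamma(\nu)=-f_{\rm id}(z)$. By (2), the right side of (8) is at most $-\alpha D_T/x(\nu_{\min})+C\delta+o(1)$.

If $\nu>\alpha/\bar\nu$, take $z=\bar z$. Then $\tau>\alpha/\bar\nu$. Since
$$k_z'(\tau)=(1+\alpha+2\tau)\Big(\frac1{x(\tau)}-\frac1z\Big),$$
the maximum of $k_{\bar z}$ on $[\alpha/\bar\nu,\infty)$ is attained at $\bar\nu$ and equals $\Gamma(\bar\nu)$. The right side of (8) is thus at most $\Lambda_T(\bar\nu)+C\delta+o(1)$.

Both bounds are negative for small $\delta$ and large $M$. This proves (6). The argument applies uniformly to all compressions of $W'$ of codimension at most $n_M$.

*Several columns.* Fix a prior, and let $U$ be the sum of the terms $b_ha_h^\top$ over the $n=n(r)$ columns active in $r$. Under the prior, $U$ is invariant under left and right rotations. We may therefore write $U=\sum_{h\le n}s_hq_hp_h^\top$, with two independent Haar frames that are independent of $(s_h)$.

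Given the preceding pairs, $q_h$ and $p_h$ are independent and uniform on the spheres of the orthogonal complements. Integrating the pairs from last to first and applying (6) to the compressions gives
$$\mathbb E_{p_c}\exp\{\langle W',U\rangle-\tfrac12\|U\|_F^2\}\le1.$$
The Gibbs variational inequality now yields $\langle W',\hat U_r\rangle-\frac12t(r)\le{\rm KL}(r\|p_c)$. Taking the infimum over $c$ proves (5). ∎

**Lemma 3.** *Let $z_1=x(\max(\nu_1^*,\sqrt\alpha))$. Put $T=T_{\rho(R)}$ if $\mathcal R$ has rate at most $R$, and $T=T_\rho$ if it has relative rank at most $\rho$. There is a $(T,z_1)$-dominated sequence $\mathcal W_M$ such that, w.h.p., every $r\in\mathcal R$ satisfies*
$$\langle V,\hat U_r\rangle\le\langle W,\hat U_r\rangle\quad\text{for some }W\in\mathcal W_M.$$

**(Proof)** Let $\varepsilon_M\to0$ slowly. Let $\mathcal T$ be the set of matrices $V=U^*+Z$ such that

- $\|V\|^2/M\le z_1+\varepsilon_M$;
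- the empirical distribution of $\gamma_l^2/M$ is within Lévy distance $\varepsilon_M$ of $\mu$;
- $\big|\|Z\|_F^2/(LM)-1\big|\le\varepsilon_M$.

Then $\mathbb P(\mathcal T)\to1$.

*Rank constraint.* Let $k=(\rho+o(1))L$ bound the ranks. Give $W$ the singular vectors of $\hat U_r$ and the singular values $\gamma_1,\dots,\gamma_k,0,\dots,0$. Von Neumann's trace inequality gives $\langle V,\hat U_r\rangle\le\langle W,\hat U_r\rangle$. The matrices obtained in this way from $V\in\mathcal T$ satisfy (4).

*Rate constraint.* If $\varepsilon_M$ decreases slowly enough, the normalized means have an $\varepsilon_M$-net $P_1,\dots,P_N$ with $\log N\le(R+o(1))LM$. For each $j$, choose $t_j$ so that the cap
$$\mathcal T_j=\{V\in\mathcal T:\langle V,P_j\rangle\ge t_j\}$$
has probability exactly $1/(MN)$. Let $\bar V_j=\mathbb E[V\mid\mathcal T_j]$. W.h.p., $V$ belongs to $\mathcal T$ and to none of the caps. On this event,
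$$\langle V,P_j\rangle<t_j\le\langle\bar V_j,P_j\rangle\qquad\text{for all }j.\tag{9}$$

We show that the deterministic matrices $\bar V_j$ satisfy (4). The bound on the operator norm follows from convexity. The differential entropy of $V$ conditioned on $\mathcal T_j$ is
$$\frac{LM}2\log2\pi+\frac12\mathbb E[\|Z\|_F^2\mid\mathcal T_j]-\log(MN)\ \ge\ \frac{LM}2\big(\log2\pi e-2R-o(1)\big).$$
An isotropic Gaussian maximizes entropy for a given total variance. Hence
$$\mathbb E[\|V-\bar V_j\|_F^2\mid\mathcal T_j]\ge(e^{-2R}-o(1))LM.$$
Since $\|V\|_F^2=(1+o(1))LM$ on $\mathcal T$, it follows that
$$\|\bar V_j\|_F^2\le(1-e^{-2R}+o(1))LM.\tag{10}$$

Fix $z>z_1$. Write $v=u_{\rho(R)}$ and $c=\lambda_z(v)/v$, and put
$$\psi(s)=\big(\lambda_z(s^2)-cs^2\big)_+.$$
Since $\lambda_z(u)/u$ is increasing, $\psi$ vanishes on $[0,\sqrt v]$. For $s^2\ge v$, the power series of $\lambda_z$ shows that the second derivative of $\lambda_z(s^2)$ is at least $2\lambda_z(s^2)/s^2\ge2c$. Thus $\psi$ is convex and nondecreasing on $[0,\sqrt z)$.

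By Ky Fan's inequalities, $W\mapsto\sum_l\psi(s_l(W)/\sqrt M)$ is then convex. Apply Jensen's inequality to the conditional mean $\bar V_j$, and use $\lambda_z(s^2)\le cs^2+\psi(s)$ together with (10). This gives
$$f_{\bar V_j}(z)\le c\alpha(1-e^{-2R})+\alpha\int_{u>v}(\lambda_z(u)-cu)\,d\mu+o(1)=f_T(z)+o(1).$$
The last equality holds because $\int_{u>v}u\,d\mu=1-e^{-2R}$.

Finally, let $\hat U_r\ne0$, and choose $P_j$ within $\varepsilon_M$ of its normalization. By (9),
$$\langle V,\hat U_r\rangle\le\langle\bar V_j,\hat U_r\rangle+C\varepsilon_M\sqrt M\,\|\hat U_r\|_*=\langle\bar V_j+C\varepsilon_M\sqrt M\,Q,\ \hat U_r\rangle,$$
where $Q$ is the polar factor of $\hat U_r$ and $\|Q\|=1$. We may therefore take $\mathcal W_M$ to be the set of matrices within operator distance $C\varepsilon_M\sqrt M$ of some $\bar V_j$. ∎

**(Proof of Theorem 1)** The assumption on $\nu_1^*$ and Lemma 1 give $z_1<x(\nu_T)$. By Lemmas 2 and 3, w.h.p. inequality (5) holds with $V$ in place of $W$, for all $r\in\mathcal R$ with $n(r)\le n_M$. Equivalently,
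$$(1+\delta)\,\Delta(r)/2\le{\rm KL}(r)-\delta\,t(r)/2.\tag{11}$$

Let $n(r)\ge1$, so that $t(r)>0$. If $\Delta(r)<0$, then (1) is positive. Otherwise, since $U$ has rank at most $n_M$,
$$0\le\Delta(r)\le n_M\gamma_1^2=o(LM).$$
As $\|V\|_F^2=(1+o(1))LM$, expression (1) then equals ${\rm KL}(r)-(1+o(1))\Delta(r)/2$, uniformly in $r$. This is positive by (11).

The remaining assertions follow by taking $n_M=H^*$ and $n_M=H$, respectively. ∎

### 4.2 Families That Achieve Perfect Recovery

**Theorem 2.** *Fix $H$, a profile $T$, and $\nu_0>\nu_T$. There is a family of Gaussian trial distributions, not depending on $U^*$ or $\sigma^*$, that recovers $H^*$ w.h.p. whenever $H^*=0$, or $1\le H^*\le H$ and $\nu^*_{H^*}\ge\nu_0$. The family has relative rank at most $\rho$ if $T=T_\rho$, and rate at most $R$ if $T=S_R$.*

**(Proof)** Put $z=x(\nu_0)$, $g=g_T(z)$ and $m=\nu_0-g$. Then $m>0$, because $g\le\alpha/\nu_0$.

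*Step 1: a codebook.* Let $\varepsilon_M\to0$ slowly. Let $\mathcal Y$ be the set of $L\times M$ matrices $Y$ whose values $y_l=s_l(Y)^2/M$ are at most $\bar u+\varepsilon_M$ and have empirical distribution within Lévy distance $\varepsilon_M$ of $\mu$.

For $Y\in\mathcal Y$, let $K$ have the singular vectors of $Y$ and the following squared singular values:

- for $T=S_R$, the values $(1-e^{-2R})y_l/z$;
- for $T=T_\rho$, the values $y_l/z$ for $l\le\rho L$, and zero otherwise.

The norm of $K$ stays below one by a fixed margin. Define
$$\Sigma_Y=\begin{pmatrix}I_M&-K^\top\\-K&I_L\end{pmatrix}^{-1},\qquad C_Y=K(I-K^\top K)^{-1}.$$
The matrix $C_Y$ is the lower left block of $\Sigma_Y$. Uniformly over $\mathcal Y$, we have $\|\Sigma_Y\|=O(1)$ and $\log\det\Sigma_Y=M(f_T(z)+o(1))$. The two diagonal blocks have traces $M(1+g+o(1))$ and $M(\alpha+g+o(1))$.

We need a codebook $\mathcal C\subset\mathcal Y$ such that, w.h.p.,
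$$\chi:=\sup_{Y\in\mathcal C}M^{-3/2}\langle Z,C_Y\rangle\ge g\sqrt z-o(1).\tag{12}$$
For $T=T_\rho$, take $\mathcal C=\mathcal Y$. The choice $Y=Z$ proves (12).

For $T=S_R$, we use Shannon's covering argument. Let $Y$ and $Y'$ be independent standard Gaussian matrices, and couple $Z$ with $Y$ by
$$Z=\sqrt{1-e^{-2R}}\,Y+e^{-R}Y'.$$
Under this joint law, three properties hold w.h.p.:

1. $Y\in\mathcal Y$.
2. $M^{-3/2}\langle Z,C_Y\rangle\ge g\sqrt z-\varepsilon_M$. Indeed, the term in $Y$ contributes $g\sqrt z+o(1)$, and $\langle Y',C_Y\rangle$ is conditionally centered Gaussian with variance $O(M)$.
3. The log density ratio of the joint law to the product law is at most $(R+\varepsilon_M)LM$, by the law of large numbers.

Thus, w.h.p. over $Z$, these properties have conditional probability at least $1/2$. For such $Z$, an independent Gaussian $Y$ satisfies the first two with probability at least $\frac12e^{-(R+\varepsilon_M)LM}$. Draw $\lceil Me^{(R+\varepsilon_M)LM}\rceil$ independent matrices and discard those outside $\mathcal Y$. Then (12) holds w.h.p. over the draw and $Z$ together. By averaging, it holds w.h.p. for some deterministic sequence of codebooks.

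*Step 2: the family.* A member is specified by a codeword $Y\in\mathcal C$, a number $n\le H$, orthonormal vectors $p_1,\dots,p_n\in\mathbb R^M$, orthonormal vectors $q_1,\dots,q_n\in\mathbb R^L$, and scales $\beta_1,\dots,\beta_n>0$. Independently for $h\le n$, let
$$(a_h,\tilde b_h)\sim N\big(\sqrt{Mm}\,(p_h,q_h),\ \Sigma_Y\big),\qquad b_h=\beta_h\tilde b_h/\sqrt M.$$
The remaining columns are zero. The posterior mean is
$$\hat U_r=\sum_{h\le n}\beta_h\big(m\sqrt M\,q_hp_h^\top+C_Y/\sqrt M\big).\tag{13}$$

For $T=T_\rho$, its rank is at most $\rho L+H$. For $T=S_R$, pairing (13) with $\sum_hq_hp_h^\top$ shows that $\|\hat U_r\|_*\ge(m-o(1))\sqrt M\sum_h\beta_h$. For a given codeword, the normalized mean is therefore a Lipschitz function of the unit vectors and the ratios $\beta_h/\sum_j\beta_j$. Hence $N(\varepsilon)\le|\mathcal C|(C/\varepsilon)^{O(M)}$, and the rate is at most $R$.

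*Step 3: the free energy.* The vectors $a_h$ and $\tilde b_h$ satisfy
$$\mathbb E|a_h|^2=M(1+\nu_0+o(1)),\qquad\mathbb E|\tilde b_h|^2=M(\alpha+\nu_0+o(1)),$$
and their squared norms have variances $O(M)$. By orthogonality, two different summands in (13) have inner product $O(\beta_h\beta_j)$. It follows that
$$t(r)=(1+o(1))\,M\nu_0z\sum_h\beta_h^2.$$
Optimizing the prior variances in the Gaussian KL formula gives
$${\rm KL}(r)=nM(k_0+o(1)),\qquad k_0=\tfrac12\big(\nu_0-\Gamma(\nu_0)-f_T(z)\big).$$
Here $k_0>0$. Indeed, $\nu-\Gamma(\nu)$ is increasing, so (2) gives
$$f_T(z)\le-\Gamma(\alpha/\nu_0)<\alpha/\nu_0-\Gamma(\alpha/\nu_0)<\nu_0-\Gamma(\nu_0).$$

Put $v_h=q_h^\top Vp_h/\sqrt M$. Since $\langle U^*,C_Y\rangle=O(\sqrt M)$,
$$\langle V,\hat U_r\rangle=M\sum_h\beta_h\big(mv_h+M^{-3/2}\langle Z,C_Y\rangle+o(1)\big).$$
Maximizing $\Delta(r)/2-{\rm KL}(r)$ over the scales and the codeword yields $M\sum_h\varphi(v_h)+o(M)$, where
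$$\varphi(v)=\frac{(mv+\chi)_+^2}{2\nu_0z}-k_0.$$
The function $\varphi$ is convex and nondecreasing. By Ky Fan's inequalities, $(v_h)$ is weakly majorized by $(\gamma_h/\sqrt M)_{h\le n}$, and equality is attained at the singular vectors of $V$. Therefore, w.h.p.,
$$\sup_{n(r)=n}\big\{\Delta(r)/2-{\rm KL}(r)\big\}=M\sum_{h\le n}\varphi(\gamma_h/\sqrt M)+o(M).\tag{14}$$

*Step 4: the selected dimensionality.* For $h\le H^*$, Proposition 1 gives $\gamma_h^2/M\ge z-o(1)$. Using (12) and $m+g=\nu_0$, we get
$$\varphi(\gamma_h/\sqrt M)\ge\nu_0/2-k_0-o(1)=\Lambda_T(\nu_0)/2-o(1),$$
and $\Lambda_T(\nu_0)>0$.

For $H^*<h\le H$, we have $\gamma_h=\|Z\|+o(\sqrt M)$. Apply (11) to the present family with the pure noise observation $Z$; this is allowed by Step 2. For that observation, every member with one active column satisfies
$$\Delta(r)/2-{\rm KL}(r)\le-\frac\delta{1+\delta}{\rm KL}(r).$$
Formula (14) also holds for $Z$, with the same $\varphi$. Hence
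$$\varphi(\gamma_h/\sqrt M)\le-\frac{\delta k_0}{1+\delta}+o(1).$$
Thus (14) is maximized at $n=H^*$, with a margin of order $M$.

It remains to return to (1). We have $\Delta(r)\le H\gamma_1^2=O(M)$. For members with $\Delta(r)\ge0$, it follows that
$$F(r)-F(r_0)={\rm KL}(r)-\Delta(r)/2+o(M).$$
Members with $\Delta(r)<0$ satisfy $F(r)-F(r_0)\ge(k_0-o(1))M$. The same margin therefore separates $n=H^*$ from all other values of $n$ in $F$. ∎

### 4.3 The Optimal Threshold

Let $\nu_{\rm opt}(R)$ be the infimum of all $\nu$ with the following property. For every fixed $H$, some family of rate at most $R$ recovers $H^*$ w.h.p., for every $\sigma^*$ and every signal of rank $H^*\le H$ whose nonzero strengths are at least $\nu$.

**Theorem 3.** *We have $\nu_-(R)\le\nu_{\rm opt}(R)\le\nu_+(R)$. In particular, $\nu_{\rm opt}(0)=\nu_{\rm VB}$, and*
$$\nu_{\rm VB}-\nu_{\rm opt}(R)\asymp R\quad(R\to0),\qquad \nu_{\rm opt}(R)-\sqrt\alpha\asymp e^{-2R/3}\quad(R\to\infty),$$
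*with constants depending only on $\alpha$. If the rate constraint is replaced by relative rank at most $\rho<1$, the optimal threshold is exactly $\nu_{\rm rank}(\rho)$.*

**(Proof)** Theorem 1 with $H^*=1$ gives the lower bounds, and Theorem 2 gives the upper bounds. It remains to prove the two asymptotic statements. Put $D=e^{-2R}$ and $T=T_{\rho(R)}$.

For $z>\bar u$,
$$f_{S_R}(z)\ge\frac{\alpha(1-D)}z,\qquad f_T(z)\le\alpha(1-D)\frac{\lambda_z(\bar u)}{\bar u}.$$
Since $\Gamma'(\nu_{\rm VB})>0$ and $1-D\asymp R$ as $R\to0$, there are constants $c,C>0$ such that $\Lambda_{S_R}(\nu_{\rm VB}-cR)>0$ and $\Lambda_T(\nu_{\rm VB}-CR)<0$ for small $R$. This proves the first statement.

By (2) and (3), $\Lambda_{\rm id}(\sqrt\alpha)=0$ and $\Lambda_{\rm id}'(\nu)=\Gamma'(\nu)(1-\alpha/\nu^2)$. Thus $\Lambda_{\rm id}(\nu)\asymp(\nu-\sqrt\alpha)^3$ on $[\sqrt\alpha,\nu_{\rm VB}]$. Convexity of $\lambda_z$ gives $f_{\rm id}(z)-f_{S_R}(z)\le Dg_{\rm id}(z)\le\sqrt\alpha D$. Together with (2), this yields
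$$\Lambda_T(\nu)\le\Lambda_{\rm id}(\nu)-\frac{\alpha D}{x(\nu)},\qquad\Lambda_{S_R}(\nu)\ge\Lambda_{\rm id}(\nu)-\sqrt\alpha D.\tag{15}$$
Hence $\nu_-(R)-\sqrt\alpha\ge cD^{1/3}$ and $\nu_+(R)-\sqrt\alpha\le CD^{1/3}$. ∎

For example, take square matrices and one bit per entry, so that $D=1/4$. The first inequality in (15) gives $\Lambda_T(1.74)<0$, and the closed form (2) gives $\Lambda_{S_R}(1.97)>0$. The optimal threshold therefore lies between $1.74$ and $1.97$, compared with $2.51$ for VB and $1$ for the spectral limit.

## 5 Discussion

We now describe the families to which the lower bound applies, and what it says about sparsity.

### 5.1 Scope of the Lower Bound

For fixed $H$, none of the following families improves on $\nu_{\rm VB}$:

- Gaussians whose covariance is diagonal plus a matrix of rank $o(L)$. Their posterior means have rank $o(L)$.
- Mixtures of $o(L)$ distributions of the form $r(A)r(B)$, for the same reason.
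- Flows, hierarchical families, or any other construction with $o(LM)$ parameters stored at fixed precision. These have rate zero.

Theorem 1 assumes an exact optimizer, so better optimization cannot help. It even allows the family to be designed with knowledge of $U^*$ and $\sigma^*$.

If the trial distribution uses $V$ itself as an input, the rate must be computed over all distributions that can result, and it may be infinite. The theorem also does not restrict methods that change the objective, such as the TAP approach.

Our bounds $\nu_-(R)$ and $\nu_+(R)$ do not determine $\nu_{\rm opt}(R)$ exactly for $0<R<\infty$. The codebook used for $\nu_+(R)$ is exponentially large. Its purpose is to show that the lower bound has the right order, and we make no computational claim for it.

### 5.2 Pruning without Independence

The discussion in [1] suggests that, for a fixed prior, correlation between $A$ and $B$ removes exact sparsity. When the hyperparameters are optimized, Theorem 1 shows that exact pruning survives in every family of finite rate. If $H=o(L)$, any such family returns the null solution on pure Gaussian noise w.h.p.

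The function $\Lambda_T$ shows where the threshold comes from. Its first term, $\Gamma(\nu)$, is the gain available to the usual VB solution. Its second term is an additional gain from correlations that follow the bulk singular directions of the observed noise. This gain is spread over order $L$ directions, each with order $M$ coordinates. A family can obtain it only by encoding a positive fraction of the noise energy, and this takes order $LM$ nats.

## 6 Conclusion

We studied how far the recovery condition of VB-PCA can be improved by enlarging the trial family, for Gaussian noise and a fixed true rank. The threshold $\sqrt\alpha\,\kappa$ is optimal among all families of rate zero. A family of rate $R$ can approach the spectral limit only to within order $e^{-2R/3}$, and this order is attained for fixed $H$. Under a rank constraint on the posterior mean, the optimal threshold is the zero of the explicit function $\Lambda_{T_\rho}$.
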